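# Stochastic Games with Many Prospect Prosumers: Deterministic Play and Phantom Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the smart grid game of Etesami, Saad, Mandayam and Poor, each prosumer applies a probability weighting function to the joint state-action profile of its opponents. This paper asks what becomes of the exact Nash equilibria when the number $N$ of identical prosumers grows. For Prelec weighting with exponent $c<1$, the limit is not the usual mean field game. It is a game in which beliefs solve an entropy maximization problem. For almost every payoff function, the symmetric equilibria are shown to converge to exactly the equilibria of this limit game, and each of these prescribes a deterministic policy. Randomization is replaced by *phantom actions*, which are played with probability $\exp(-\Theta(N^{(1-c)/c}))$ but are perceived to be played by a constant fraction of the population. Beliefs can remain random in the limit, and a phase rule bounds the number of scenarios that they contain. For affine payoffs, the limiting play is the same for all slowly varying weighting functions: everyone plays the mode of the perceived distribution. Finally, a market is solved in which the limiting load is unique under expected utility, while the loads of the prospect equilibria fill an explicit interval.

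## I. Introduction

A utility company serves many prosumers, so it needs to know how their equilibrium behavior scales with the population. Under expected utility theory (EUT), the law of large numbers answers this question. Independent storage levels average out, and each prosumer responds to the true mean load.

Etesami, Saad, Mandayam and Poor [1] replaced EUT by prospect theory (PT) [2] and proved that a stationary Nash equilibrium (NE) exists. In their simulations, the payoffs settle as prosumers join under EUT, but not under PT with Prelec weights [3]. In their model the weight is applied to the probability of an entire profile of opponents, which is exponentially small in the population size. This leaves a basic question: does the prospect game have a large-population limit, and what are its equilibria?

### A. Related Work

Games with independently controlled chains go back to [4]. The existence theorem of [1] was extended to discounted and nonstationary prospect games in [5], and learning under EUT was developed in [6], [7]. The effect of PT on the equilibria of a fixed finite game is studied in [8], [9]. However, these works do not identify a limit of the prospect equilibria as the population grows.

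Mean field games [10], [11] have been combined with PT in [12], where Prelec weights are applied to the chance of winning a lottery among a fixed number of agents, and in [13], where Gaussian rewards are distorted. However, these models start from a large population and distort an individual risk. Here the distortion acts on the population itself and comes before the limit.

The closest antecedent of our mechanism is due to Rieger and Wang [14]. For a single decision maker, they showed that the normalized PT value of a finely divided lottery is governed by the weighting function near zero. Lemma 3 below is in the same spirit. Such a statement does not determine equilibria, because equilibrium probabilities turn out to vanish with $N$, at exactly the scale where it ceases to apply. Our deterministic limit also differs from Harsanyi's purification [15], which uses private payoff shocks and preserves the aggregate distribution of play.

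We borrow entropy variational principles from statistical mechanics [16], [17], zero counting from the theory of Chebyshev systems [18], and a coupling from Dobrushin [19]. We also use Minty's parametrization of monotone graphs [20], much as in the structure theorem of Kohlberg and Mertens [21].

### B. Contributions

To our knowledge, this is the first determination of the large-population limit of exact equilibria in this model.

1. We derive the limit game (Theorem 1) and prove a phase rule for its beliefs (Theorem 2).
2. For almost every payoff function, we prove that the set of symmetric NE converges to the finite equilibrium set of the limit game, and that play becomes deterministic at an explicit rate (Theorem 3). This is the main result.
3. For affine payoffs, we describe the limiting play without reference to the weighting function (Theorem 4).
4. In a two-level storage market, we find the limiting loads of all stationary NE, symmetric or not (Theorem 5).

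Section II gives the model. Sections III–VI present these four results in order, and Section VII concludes. Proofs are in the Appendix.

**Notation.** For a finite set $\mathcal X$, $\Delta$ is its probability simplex and $H(m)=-\sum_x m(x)\ln m(x)$. We write $\langle y,m\rangle=\sum_x y(x)m(x)$, with $\infty\cdot0=0$. The set $\mathcal P(\Delta)$ of probability measures on $\Delta$ has the weak topology, and $[0,\infty]$ has its usual compact topology.

## II. System Model and Problem Formulation

### A. The Game Among Prosumers

There are $N=n+1$ identical prosumers. Each has a finite set $\mathcal S$ of storage levels and a finite nonempty set of actions at each level. Let $\mathcal X$ be the set of state-action pairs $x=(s,a)$. The storage levels evolve independently, with transition probabilities $W(s'|x)$. As in [1], a stationary policy is identified with its occupation measure in
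$$\mathcal M=\Big\{\rho\in\Delta:\ \sum_a\rho(s',a)=\sum_xW(s'|x)\rho(x)\ \ \forall s'\Big\}.$$
A deterministic policy is a set $F\subseteq\mathcal X$ containing exactly one pair for each state. Its occupation measure is $\rho^F$.

Let $m(\mathbf x_{-i})\in\Delta$ be the empirical distribution of the pairs of the $n$ opponents of prosumer $i$. Its instantaneous payoff, after the valuation function has been applied, is $u_n(x_i,m(\mathbf x_{-i}))$. The average prospect payoff of [1, Sec. III] is then
$$V_i=\sum_{x_i}\rho_i(x_i)\sum_{\mathbf x_{-i}}w\Big(\prod_{j\ne i}\rho_j(x_j)\Big)\,u_n\big(x_i,m(\mathbf x_{-i})\big).\tag{1}$$
The weighting function $w$ is continuous, nondecreasing, and zero only at $0$. Unless stated otherwise, it is Prelec's function
$$w(p)=\exp\big(-(-\ln p)^c\big),\qquad 0<c<1,$$
and we put $\gamma=(1-c)/c$.

Against stationary opponents, stationary deviations suffice [1, Sec. III]. Thus a stationary NE is a profile in which each $\rho_i$ maximizes (1) over $\mathcal M$. It is *symmetric* if all $\rho_i$ are equal. Kakutani's theorem, applied to the best response to a common $\rho$, gives a symmetric NE for every $n$.

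**Assumption 1.** We have $|\mathcal S|\ge2$ and $W(s'|x)\ge\lambda>0$. The payoffs $u_n$ converge uniformly to a continuous function $u$ on $\mathcal X\times\Delta$. This function is either $C^1$ in $m$ or definable in the real exponential field $\mathbb R_{\exp}$.

The lower bound on $W$ is the one used in [1]. It gives every state a mass in $[\lambda,1-\lambda]$ under every $\rho\in\mathcal M$. Definable functions include all those built from arithmetic, real powers, $\exp$, $\ln$ and finitely many case distinctions. For example, the Tversky valuation function with a price polynomial in the average demand is allowed.

For $\theta\in\mathbb R^{\mathcal X}$, the *$\theta$-game* has payoffs $u_n(x,m)+\theta(x)$. The vector $\theta$ is common to all prosumers. "Almost every payoff function" means Lebesgue-almost every $\theta$, for an arbitrary fixed $u$.

### B. Beliefs and Best Responses

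Let $\Lambda$ be the sum over $\mathbf x_{-i}$ of the weights in (1). Dividing the weights by $\Lambda$ gives a probability law $\mu_i$ on the profiles $\mathbf x_{-i}$. The *belief* of prosumer $i$ is the law $\nu_i\in\mathcal P(\Delta)$ of $m(\mathbf x_{-i})$ under $\mu_i$. Then
$$V_i=\Lambda\langle\rho_i,r\rangle,\qquad r(x)=\int u_n(x,m)\,\nu_i(dm).$$
Since $\Lambda$ does not depend on $\rho_i$, it has no effect on best responses.

For $r\in\mathbb R^{\mathcal X}$, let $\mathcal O(r)$ be the union of the supports of the maximizers of $\langle\rho,r\rangle$ on $\mathcal M$. We use the following standard facts about Markov decision processes.

**Lemma 1.**

(a) A measure $\rho\in\mathcal M$ is a maximizer if and only if $\operatorname{supp}\rho\subseteq\mathcal O(r)$.

(b) Each deterministic policy $F$ has a linear *advantage map* $A^F:\mathbb R^{\mathcal X}\to\mathbb R^{\mathcal X}$. Its coordinates in $F$ vanish, and $A^F(r)=r$ if $r|_F=0$. For $B\supseteq F$, we have $B\subseteq\mathcal O(r)$ if and only if $A^F(r)\le0$ with equality on $B$.

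(c) $\mathcal O(r')\subseteq\mathcal O(r)$ for all $r'$ sufficiently close to $r$.

*Proof.* See Appendix A.

We write $A^F_J$ for the coordinates of $A^F$ in a set $J$.

## III. The Limit Game

Suppose that all opponents use $\rho$. Define its *rarity vector* by
$$y=-n^{-\gamma}\ln\rho\in[0,\infty]^{\mathcal X}.\tag{2}$$
Since $(1+\gamma)c=1$, a profile with empirical distribution $m$ has weight exactly $\exp(-n\langle y,m\rangle^c)$. The belief is therefore
$$\nu_n^y(m)=\frac1{\Lambda_n(y)}\binom{n}{nm}e^{-n\langle y,m\rangle^c},\tag{3}$$
where $\binom n{nm}$ is a multinomial coefficient and $\Lambda_n(y)$ is the normalizing sum. We use (3) for every $y\in[0,\infty]^{\mathcal X}$ with a finite entry. Put
$$\Phi_y(m)=H(m)-\langle y,m\rangle^c,\qquad P(y)=\max_{m\in\Delta}\Phi_y(m).$$
The maximizers form a set $\mathcal G(y)$ and are called the *phases* of $y$.

At every state, some pair has mass at least $\lambda/|\mathcal X|$. Hence limits of rarity vectors lie in
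$$\mathcal Y=\{y\in[0,\infty]^{\mathcal X}:\ \min_a y(s,a)=0\ \ \forall s\}.$$

**Lemma 2.** If $y^n\to y\in\mathcal Y$, possibly along a subsequence, then $\frac1n\ln\Lambda_n(y^n)\to P(y)$, and every limit point of $\nu_n^{y^n}$ is supported on $\mathcal G(y)$. Moreover, $\mathcal G$ has a closed graph over $\mathcal Y$.

*Proof.* See Appendix B.

**Definition 1.** Let $r_\nu=\int u(\cdot,m)\,\nu(dm)$. A *prospect mean field equilibrium* is a triple $(\rho,y,\nu)\in\mathcal M\times\mathcal Y\times\mathcal P(\Delta)$ such that
$$\operatorname{supp}\rho\subseteq\{y=0\},\qquad \operatorname{supp}\nu\subseteq\mathcal G(y),\qquad \{y<\infty\}\subseteq\mathcal O(r_\nu).\tag{4}$$
A pair $x$ with $0<y(x)<\infty$ is a *phantom*.

A phantom must be optimal and may appear in the belief, but it is absent from the actual play $\rho$.

Let $\mathcal E$ be the set of prospect mean field equilibria. Let $\mathcal E_n$ be the set of triples formed by the policy, rarity vector and belief of a symmetric NE with $n+1$ prosumers.

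**Theorem 1.** Every limit point $(\rho,y,\nu)$ of a sequence of triples from $\mathcal E_n$ belongs to $\mathcal E$. In particular, $\mathcal E\neq\emptyset$. Along the convergent subsequence, $\frac1n\ln\Lambda\to P(y)\ge\ln|\mathcal S|$.

*Proof.* See Appendix B.

Thus the payoffs (1) carry an exponentially growing factor, which is consistent with the lack of convergence observed in [1].

The function $\Phi_y$ need not be concave, so there may be several phases. The next theorem controls them for every $y$, with no genericity assumption. Write $I=\{y=0\}$ and $J=\{0<y<\infty\}$, and define
$$g_y(m)=c\langle y,m\rangle^{c-1}\,m|_J\in\mathbb R^J,\tag{5}$$
with $g_y(m)=0$ if $m|_J=0$.

**Theorem 2 (phase rule).** Let $y\in\mathcal Y$ take $k$ distinct values on $J$. Every phase is either uniform on $I$ or of the form $m_b(x)\propto e^{-by(x)}$ with $0<b<\infty$. There are at most $k$ phases of the second kind. Moreover, the vectors $g_y(m)$, indexed by $m\in\mathcal G(y)$, are affinely independent.

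*Proof.* See Appendix C.

## IV. Deterministic Play in Large Populations

We can now state the main result.

**Theorem 3.** For almost every $\theta$, the $\theta$-game has the following properties.

(a) The set $\mathcal E$ is finite. For each $(\rho,y,\nu)\in\mathcal E$, the set $F=\{y=0\}$ is a deterministic policy, $\rho=\rho^F$, and $\{y<\infty\}=\mathcal O(r_\nu)$.

(b) $\mathcal E_n\to\mathcal E$ in Hausdorff distance. In particular, every element of $\mathcal E$ is approximated by exact symmetric NE for all large $n$.

(c) If the triples of symmetric NE $\rho^n$ converge to $(\rho^F,y,\nu)$, then for large $n$,
$$\rho^n(x)=\begin{cases}\rho^F(x)+o(1),&x\in F,\\ \exp\big(-(y(x)+o(1))\,n^{(1-c)/c}\big),&x\text{ is a phantom},\\ 0,&\text{otherwise.}\end{cases}$$

*Proof.* See Appendix D.

The idea is a dimension count. Each action used beyond a deterministic policy imposes one indifference equation. Under EUT, the probability of that action supplies a matching unknown. Under Prelec weighting, a probability bounded away from zero has limiting rarity $0$ whatever its value, so only phantoms supply unknowns.

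The weights of coexisting phases could supply further unknowns and spoil this count. Theorem 2 rules this out. It implies that the pairs $(y,\nu)$ with given $I$ and $J$ form a family of dimension exactly $|J|$.

Section VI exhibits an open set of payoffs on which phantoms occur, the limiting belief is random, and the EUT equilibrium remains mixed.

## V. Affine Payoffs and the Mode Rule

If $u(x,\cdot)$ is affine, only the mean $\sigma=\int m\,\nu(dm)$ of the belief matters in the limit. This is the case for affine prices without framing. We can then allow any $w$ that is *slowly varying* at zero, meaning that $w(\delta p)/w(p)\to1$ as $p\downarrow0$ for each $\delta\in(0,1)$. Every Prelec function with $c<1$ has this property.

**Lemma 3.** Let $w$ be slowly varying. For any stationary profile and any $i\neq j$, the marginal of $\mu_i$ on $x_j$ is proportional to a vector $\tau\in[0,1]^{\mathcal X}$ that depends continuously on the profile and satisfies
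$$\tau(x)=0\ \text{ if }\rho_j(x)=0,\qquad \tau(x)\ge1-\epsilon_n(\delta)\ \text{ if }\rho_j(x)\ge\delta.$$
Here $\epsilon_n(\delta)$ does not depend on the profile and tends to $0$ for each fixed $\delta\in(0,1)$.

*Proof.* See Appendix E.

**Definition 2.** Let $\operatorname{mode}\sigma=\arg\max_x\sigma(x)$. A *modal equilibrium* is a distribution $\sigma\in\Delta$ such that $\operatorname{mode}\sigma$ contains a pair for every state and $\operatorname{supp}\sigma\subseteq\mathcal O(u(\cdot,\sigma))$.

**Theorem 4.** Let $u$ be affine in $m$, and let $w$ be slowly varying. Consider the pairs $(\rho^n,\sigma^n)$ formed by a symmetric NE and its mean belief.

(a) At every limit point $(\rho,\sigma)$, the distribution $\sigma$ is a modal equilibrium and $\operatorname{supp}\rho\subseteq\operatorname{mode}\sigma$.

(b) For almost every $\theta$, the $\theta$-game has finitely many modal equilibria, and the mode of each is a deterministic policy. The set of pairs $(\rho^n,\sigma^n)$ converges in Hausdorff distance to
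$$\{(\rho^{\operatorname{mode}\sigma},\sigma):\ \sigma\text{ is a modal equilibrium}\}.$$

*Proof.* See Appendix E.

Definition 2 does not involve $w$. Hence an arbitrarily slight Prelec distortion produces the same limiting play as a strong one. Slow variation matters here. If instead $w(\delta p)/w(p)\to\delta^a$ with $a>0$, the computation in Lemma 3 gives $\sigma\propto\rho^a$, in line with [14], and vanishing probabilities go unnoticed.

## VI. A Solvable Storage Market

Let $\mathcal S=\{0,1\}$. In each period, a prosumer consumes whatever it has stored or bought. Its storage is then empty in the next period with probability $\eta\in(0,1)$, and is refilled by generation otherwise.

There are three pairs: full ($\mathsf f$), empty and buying one unit ($\mathsf b$), and empty and abstaining ($\mathsf a$). A unit is worth $q\in(0,\frac12)$, and its price is the average demand of the other prosumers. Thus $u_n=u$, where
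$$u(\mathsf f,m)=q,\qquad u(\mathsf b,m)=q-m(\mathsf b),\qquad u(\mathsf a,m)=0.$$
If prosumer $i$ buys with probability $t_i$ when empty, the *load* is $\eta\bar t$, where $\bar t=\frac1N\sum_it_i$.

Put $\phi(p)=-p\ln(2p)-(1-p)\ln(1-p)$. Let $p_*$ maximize $\phi(p)/p^c$ over $(0,1]$, and let $y_*^c$ be the maximum. The proof shows that $p_*$ is unique and less than $\frac13$.

**Theorem 5.**

(a) Under EUT, the load of every sequence of stationary NE tends to $\min\{q,\eta\}$.

(b) Under Prelec weighting, the load of symmetric NE tends to $0$ if $q<\frac13$ and to $\eta$ if $q>\frac13$. If $q<p_*$, the buying probability is $\exp(-(y_*+o(1))n^\gamma)$, and the perceived law of the price tends to
$$(1-q/p_*)\,\delta_0+(q/p_*)\,\delta_{p_*}.$$

(c) Under Prelec weighting, the set of loads of all stationary NE converges in Hausdorff distance to
$$\big[\,\eta\max\{0,6q-2\},\ \ \eta\min\{1,3q\}\,\big].$$

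*Proof.* See Appendix F.

For $c=\frac12$, we have $p_*\approx0.145$ and $y_*\approx0.68$. At $q=0.1$, each prosumer in a large symmetric equilibrium puts weight about $0.69$ on a scenario in which $14.5\%$ of the population buys. In fact, the probability that anyone buys in a given period is exponentially small in $N$.

Part (c) shows that symmetry cannot be dropped from Theorem 3. At $q=\frac13$, every feasible load is a limit of exact equilibrium loads.

## VII. Conclusion

We have identified the large-population limit of the symmetric equilibria of the prospect prosumer game. For almost every payoff function, actual play becomes deterministic, and any remaining indifference is sustained by demand that is perceived but almost never realized. In the solved market, perceived prices no longer determine the actual load.

These conclusions concern the weighting of individual joint profiles used in [1] and [5]. We make no such claim for rank-dependent weighting. Two questions remain open. One is the limit set of asymmetric equilibria beyond the market of Section VI. The other is the extension to several types of prosumers, for which our proof of the phase rule does not apply.

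## Appendix

### A. Proof of Lemma 1

The chain of $F$ is irreducible. Hence there is a function $h$ on $\mathcal S$, unique up to a constant, for which
$$A^F_x(r):=r(x)+\sum_{s'}W(s'|x)h(s')-h(s)-\langle\rho^F,r\rangle,\qquad x=(s,a),$$
vanishes on $F$. This map is linear in $r$ and equals $r$ when $r|_F=0$. The constraints defining $\mathcal M$ give
$$\langle\rho,r\rangle=\langle\rho^F,r\rangle+\langle\rho,A^F(r)\rangle\qquad\forall\rho\in\mathcal M.$$

Let $F$ be a best deterministic policy. Then $A^F(r)\le0$, since switching to a pair with positive advantage would improve on $F$. The maximizers over $\mathcal M$ are therefore exactly the measures supported on $\{A^F(r)=0\}$, and this set equals $\mathcal O(r)$. This proves (a).

By (a), every $F\subseteq\mathcal O(r)$ is a best deterministic policy. Conversely, $A^F(r)\le0$ implies that $F$ is optimal. This proves (b).

By (b), the set $\{r:B\subseteq\mathcal O(r)\}$ is closed for each of the finitely many sets $B$ that contain a deterministic policy. Since $\mathcal O(r')$ is always such a set, (c) follows. ∎

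### B. Proofs of Lemma 2 and Theorem 1

The map $(y,m)\mapsto\Phi_y(m)$ is upper semicontinuous. Hence for each nonempty closed $K\subseteq\Delta$,
$$\limsup_n\max_K\Phi_{y^n}\le\max_K\Phi_y.\tag{6}$$
Any $m^*\in\mathcal G(y)$ vanishes on $\{y=\infty\}$. Therefore
$$\Phi_{y^n}(m^n)\to P(y)\quad\text{if }m^n\to m^*\text{ and }\operatorname{supp}m^n\subseteq\operatorname{supp}m^*.\tag{7}$$
Such $m^n$ can be chosen among the empirical distributions of $n$ points. There are at most $(n+1)^{|\mathcal X|}$ of these distributions, and
$$(n+1)^{-|\mathcal X|}e^{nH(m)}\le\binom n{nm}\le e^{nH(m)}.$$
With (6) and (7), this gives $\frac1n\ln\Lambda_n(y^n)\to P(y)$. It also gives $\nu_n^{y^n}(K)\to0$ for every closed $K$ disjoint from $\mathcal G(y)$. The closed graph property follows from upper semicontinuity and from (7) with $m^n=m^*$. This proves Lemma 2.

Now let $(\rho^n,y^n,\nu^n)\in\mathcal E_n$ converge to $(\rho,y,\nu)$ along a subsequence. If $\rho(x)>0$, then $y(x)=0$ by (2). So $y\in\mathcal Y$, and the first condition in (4) holds. Lemma 2 gives the second.

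The vectors $r^n=\int u_n\,d\nu^n$ tend to $r_\nu$. For large $n$, Lemma 1 gives
$$\{y<\infty\}\subseteq\operatorname{supp}\rho^n\subseteq\mathcal O(r^n)\subseteq\mathcal O(r_\nu),\tag{8}$$
which is the third condition. Limit points exist by compactness. Finally, the uniform distribution on $\{y=0\}$ shows that $P(y)\ge\ln|\mathcal S|$. ∎

### C. Proof of Theorem 2

If $k=0$, the only phase is uniform on $I$. Assume $k\ge1$. We use a classical consequence of Rolle's theorem: a nontrivial sum $\sum_ip_i(t)e^{-b_it}$, with distinct real $b_i$ and nonzero real polynomials $p_i$, has fewer than $\sum_i(1+\deg p_i)$ real zeros, counted with multiplicity.

Let $\kappa=(1-c)c^{1/\gamma}$. For $E\ge0$ and $b>0$,
$$E^c\le bE+\kappa b^{-1/\gamma},$$
with equality if $E>0$ and $b=cE^{c-1}$. Let $Z(b)=\sum_{x\in I\cup J}e^{-by(x)}$. Gibbs' inequality states that $H(m)-b\langle y,m\rangle\le\ln Z(b)$, with equality exactly at $m=m_b$. Writing $P=P(y)$ and evaluating $\Phi_y$ at $m_b$, we obtain
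$$D(b):=e^P\exp(\kappa b^{-1/\gamma})-Z(b)\ge0\qquad\forall b>0.$$

Let $m$ be a phase, and put $E=\langle y,m\rangle$. If $E=0$, then $m$ is uniform on $I$. Otherwise, take $b=cE^{c-1}$. Then
$$P=H(m)-bE-\kappa b^{-1/\gamma}\le\ln Z(b)-\kappa b^{-1/\gamma}\le P.$$
Hence $m=m_b$ and $D(b)=0$. Since $D\ge0$, we also have $D'(b)=0$.

Expanding the exponential term by term gives
$$D(b)=(e^P-|I|)+e^P\int_0^\infty e^{-bt}\varphi(t)\,dt-\sum_{x\in J}e^{-by(x)},\tag{9}$$
where
$$\varphi(t)=\sum_{j\ge1}\frac{\kappa^jt^{j/\gamma-1}}{j!\,\Gamma(j/\gamma)}>0.$$
Note that $e^P\ge|I|$.

Suppose that distinct $b_1,\dots,b_{k+1}$ all give phases. Consider the functions
$$f(t)=\sum_{i=1}^{k+1}(\alpha_i+\beta_it)e^{-b_it},\qquad\beta_{k+1}=0.$$
They form a space of dimension $2k+1$. Some nonzero $f$ therefore vanishes to second order at each of the $k$ values of $y|_J$. By the zero bound, these zeros are exactly double and there are no others. So we may assume $f\ge0$ on $\mathbb R$. By (9),
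$$0=\sum_i\big(\alpha_iD(b_i)-\beta_iD'(b_i)\big)=(e^P-|I|)f(0)+e^P\int_0^\infty f\varphi\,dt>0,$$
a contradiction. Thus there are at most $k$ phases of the form $m_b$.

For these phases, $g_y(m_b)$ is a positive multiple of $(e^{-by(x)})_{x\in J}$. A linear dependence among these vectors would give a nontrivial sum of at most $k$ exponentials with $k$ distinct zeros, which is impossible. So they are linearly independent. The uniform distribution on $I$ has $g_y=0$, and affine independence follows. ∎

### D. Proof of Theorem 3

**Step 1: Coordinates for beliefs.** Fix disjoint sets $I,J\subseteq\mathcal X$, where $I$ contains a deterministic policy. Identify $y\in[0,\infty)^J$ with its extension by $0$ on $I$ and by $\infty$ outside $I\cup J$. Let $K$ be the simplex on $I\cup J$, and let $\Omega=(0,\infty)^J$.

Each $\Phi_y(m)$ is convex in $y$. Hence $P(y)=\max_K\Phi_y$ is convex and continuous on $[0,\infty)^J$. On $\Omega$, we have $\nabla_y\Phi_y(m)=-g_y(m)$. The bound
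$$\|g_y(m)\|_1\le c\,(\min_Jy)^{c-1}\Big(\sum_{x\in J}m(x)\Big)^c$$
shows that $g$ is jointly continuous on $\Omega\times K$. Joint continuity persists if, with $J$ fixed in (5), the entries of $y$ on $I$ also vary in $[0,\infty)$. Danskin's formula for the subdifferential of a maximum now gives
$$\partial P(y)=-\operatorname{conv}\{g_y(m):m\in\mathcal G(y)\},\qquad y\in\Omega.$$
By Theorem 2, each subgradient equals $-\int g_y\,d\nu$ for exactly one probability measure $\nu$ on $\mathcal G(y)$.

For $z\in\mathbb R^J$, let $y(z)$ minimize $P(y)+\frac12\|y-z\|^2$ over $[0,\infty)^J$. This proximal map is continuous, so $U=\{z:y(z)\in\Omega\}$ is open. For $y\in\Omega$, we have $y=y(z)$ if and only if $z-y\in\partial P(y)$. Therefore
$$z=y-\int g_y\,d\nu\tag{10}$$
defines a bijection from $\{(y,\nu):y\in\Omega,\ \operatorname{supp}\nu\subseteq\mathcal G(y)\}$ onto $U$. Write its inverse as $(y(z),\nu(z))$, and let $r(z)=\int u(\cdot,m)\,\nu(z)(dm)$. If $J=\emptyset$, then $U$ is a single point.

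**Step 2: The exceptional set of payoffs.** The structure $\mathbb R_{\exp}$ is o-minimal [22]. Consequently, the domain of a definable map can be partitioned into finitely many $C^1$ submanifolds, called cells, on each of which the map is $C^1$. Cells of full dimension are open [23, Ch. 7].

The set $U$ and the map $y(z)$ are definable. So are the number of phases of $y(z)$, which is at most $|J|+1$, their lexicographically ordered list, and their weights, which are determined by (10). Under either alternative in Assumption 1, we can thus partition $U$ into finitely many cells on which $r$ is $C^1$.

Call $\theta$ *regular* if $-A^F_{B\setminus F}(\theta)$ is a regular value of $A^F_{B\setminus F}\circ r|_C$ for every choice of $(I,J)$, cell $C$, deterministic policy $F\subseteq I$, and set $B\supseteq I\cup J$. There are finitely many choices, and each satisfies
$$\dim C\le|J|\le|B\setminus F|.\tag{11}$$
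Sard's theorem holds for $C^1$ maps in these dimensions, so the critical values form null sets. The linear maps $A^F_{B\setminus F}$ are onto by Lemma 1(b). Hence almost every $\theta$ is regular. Fix such a $\theta$.

**Step 3: Proof of (a).** Take $(\rho,y,\nu)\in\mathcal E$, with its sets $I,J$, its coordinate $z$, and the cell $C$ containing $z$. Choose a deterministic policy $F\subseteq I$, and let $B=\mathcal O(r(z)+\theta)$. By (4), $B\supseteq I\cup J$. By Lemma 1(b),
$$A^F_{B\setminus F}(r(z)+\theta)=0.$$
Regularity makes the derivative of this map along $C$ surjective at $z$, which forces equality throughout (11). Hence $I=F$, $B=F\cup J$, and $\rho=\rho^F$. Moreover, $C$ is open, and
$$G:=A^F_J(r(\cdot)+\theta)$$
has an invertible derivative at its zero $z$.

The set $\mathcal E$ is closed by Lemma 2 and Lemma 1(c), and hence compact. Suppose that distinct elements $(\rho^k,y^k,\nu^k)$ converge to the element above. For large $k$, we have $\{y^k=0\}\subseteq F$, so these two sets are equal. Also,
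$$F\cup J\subseteq\{y^k<\infty\}\subseteq B=F\cup J,$$
where the second inclusion uses (4) and Lemma 1(c). These elements therefore have the same sets $I,J$. Their coordinates (10) are distinct zeros of $G$ converging to $z$, which contradicts the inverse function theorem. So $\mathcal E$ is finite.

**Step 4: Proof of (b).** By Theorem 1 and compactness, it suffices to approximate each $(\rho^F,y^*,\nu^*)\in\mathcal E$. By (a), all advantages outside $F\cup J$ are strictly negative at this point. If $J=\emptyset$, Lemma 2 shows that the belief generated by $\rho^F$ tends to $\nu^*$. Then $\rho^F$ itself is an NE for large $n$.

Suppose $J\ne\emptyset$, and let $z^*$ be the coordinate of the point. Choose a closed ball $\mathcal B\subset C$, centered at $z^*$, that contains no other zero of $G$. The Brouwer degree of $G$ on $\mathcal B$ is $\pm1$.

For $y\in[0,\infty)^J$, let $y^{[n]}$ be its extension by $-n^{-\gamma}\ln\rho^F$ on $F$ and by $\infty$ outside $F\cup J$. Put
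$$P_n(y)=\tfrac1n\ln\Lambda_n(y^{[n]}).$$
This function is convex, because it is a log-sum-exp of convex functions. The $P_n$ are uniformly bounded, and by Lemma 2 they converge to $P$ locally uniformly. Their proximal maps $y_n(z)$ are therefore continuous and converge to $y(z)$ uniformly on $\mathcal B$. In particular, for some $\delta>0$ and all large $n$, every entry of $y_n(z)$ is at least $\delta$ on $\mathcal B$.

Let $\tilde\nu_n(z)$ be the measure (3) associated with $y_n(z)^{[n]}$. The first-order condition for $y_n(z)$ reads
$$z=y_n(z)-\int g_{y_n(z)^{[n]}}\,d\tilde\nu_n(z).$$
Let $z_n\to z$ in $\mathcal B$. By Lemma 2, any limit point of $\tilde\nu_n(z_n)$ is supported on $\mathcal G(y(z))$. By the joint continuity of $g$, it satisfies (10). The uniqueness in Step 1 then gives
$$\tilde\nu_n(z_n)\to\nu(z).\tag{12}$$

Next we realize these rarities by policies. Since the chain of $F$ is irreducible, the linear equations defining $\mathcal M$ determine $\rho|_F$ as an affine function of $\rho|_{\mathcal X\setminus F}$. Its value at zero is $\rho^F|_F\ge\lambda$. For large $n$, there is thus a unique $\rho_n(z)\in\mathcal M$ supported on $F\cup J$ with
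$$\rho_n(z)|_J=\exp(-n^\gamma y_n(z)).$$
On $F$, we have $\ln\rho_n(z)-\ln\rho^F=O(e^{-\delta n^\gamma})$. Since $|a^c-b^c|\le|a-b|^c$ for $a,b\ge0$, the logarithm of the weight of each profile differs from its counterpart in $\tilde\nu_n(z)$ by $O((ne^{-\delta n^\gamma})^c)=o(1)$. So the true belief $\nu_n(z)$ generated by $\rho_n(z)$ is within $o(1)$ of $\tilde\nu_n(z)$ in total variation, uniformly on $\mathcal B$.

By (12), the continuous maps
$$G_n(z)=A_J^F\Big(\int u_n\,d\nu_n(z)+\theta\Big)$$
converge to $G$ uniformly on $\mathcal B$. For large $n$ they have nonzero degree, and hence zeros $z_n$, which must tend to $z^*$. At $z_n$, the advantages vanish on $F\cup J$. For large $n$, they are negative elsewhere. By Lemma 1, $\rho_n(z_n)$ is an exact symmetric NE, and its triple tends to $(\rho^F,y^*,\nu^*)$.

**Step 5: Proof of (c).** The first two cases restate the convergence of $\rho^n$ and of (2). The third follows from (8), because $\mathcal O(r_\nu)=\{y<\infty\}$. ∎

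### E. Proofs of Lemma 3 and Theorem 4

Let $Q$ run over the probabilities of the profiles of the $n-1$ prosumers other than $i$ and $j$. Each is at most $(1-\lambda)^{n-1}$. Lemma 3 holds with
$$\tau(x)=\frac{\sum_Qw(\rho_j(x)Q)}{\sum_Qw(Q)},\qquad 1-\epsilon_n(\delta)=\inf_{0<p\le(1-\lambda)^{n-1}}\frac{w(\delta p)}{w(p)}.$$

**Part (a).** By symmetry, $\sigma^n=\tau^n/\|\tau^n\|_1$. Pass to a subsequence on which $\tau^n\to\tau$. Then $\tau\le1$, with equality on $\operatorname{supp}\rho$. Hence $\operatorname{supp}\rho\subseteq\operatorname{mode}\sigma$, and the mode meets every state. For large $n$, Lemma 1 gives
$$\operatorname{supp}\sigma\subseteq\operatorname{supp}\rho^n\subseteq\mathcal O(u(\cdot,\sigma)).$$

**Part (b).** Fix a deterministic policy $F$ and a nonempty set $J\subseteq\mathcal X\setminus F$. For $v\in[0,1]^J$, let $\sigma(v)$ be the distribution proportional to $1$ on $F$, to $v$ on $J$, and to $0$ elsewhere. This map is a homeomorphism from the cube onto a polytope of dimension $|J|$.

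The map $\sigma\mapsto A^F_J(u(\cdot,\sigma))$ is affine on this polytope. The image of the relative boundary is a null set in $\mathbb R^J$, and so is the whole image if the map is not injective. Exclude all $\theta$ for which $-A^F_J(\theta)$ lies in one of these finitely many null sets.

Let $\sigma^*$ be a modal equilibrium of the $\theta$-game. Choose $F\subseteq\operatorname{mode}\sigma^*$, and put $J=\mathcal O(u(\cdot,\sigma^*)+\theta)\setminus F$. If $J=\emptyset$, then $\sigma^*$ is uniform on $F$. In that case Lemma 3 shows that $\rho^F$ is an NE for large $n$, with mean belief tending to $\sigma^*$.

Otherwise, $\sigma^*=\sigma(v^*)$, where $v^*$ is a zero of
$$G(v)=A^F_J\big(u(\cdot,\sigma(v))+\theta\big).$$
By the choice of $\theta$, the map $G$ is injective and $v^*$ is interior. So $\operatorname{mode}\sigma^*=F$, each pair $(F,J)$ contributes at most one modal equilibrium, and $G$ has degree $\pm1$ on the cube.

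Let $\rho_v$ be the policy whose action probabilities at each state are proportional to $1$ on $F$, to $v$ on $J$, and to $0$ elsewhere. When everyone uses $\rho_v$, let $G_n(v)$ be the vector of advantages on $J$, and let $\tau_n(v)$ be the restriction to $J$ of the vector in Lemma 3. That lemma, with $\delta=\lambda/|\mathcal X|$, gives the following facts uniformly in $v$:

- $G_n(v)=G(\tau_n(v))+o(1)$.
- If $v_x=0$, then $\tau_n(v)_x=0$.
- If $v_x=1$, then $\tau_n(v)_x=1-o(1)$.

For $v$ on the boundary of the cube, the segment from $v$ to $\tau_n(v)$ thus stays within $o(1)$ of the boundary, where $\|G\|$ is bounded below. Hence $G_n$ has the same degree as $G$ for large $n$, and it has a zero $v_n$.

Since $G(\tau_n(v_n))\to0$, we have $\tau_n(v_n)\to v^*$. The mean beliefs therefore tend to $\sigma^*$, and the advantages outside $F\cup J$ are eventually negative. So $\rho_{v_n}$ is an NE, and $\rho_{v_n}\to\rho^F$ by (a). Together with (a), this proves the Hausdorff convergence. ∎

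### F. Proof of Theorem 5

Let $p_i$ be the mean price perceived by prosumer $i$. A profile is an NE exactly when, for all $i$,
$$t_i>0\Rightarrow p_i\le q,\qquad t_i<1\Rightarrow p_i\ge q.\tag{13}$$

**Part (a).** Under EUT, $p_i=\eta\bar t+O(1/n)$. By (13), the load is at most $q+o(1)$. It is also either equal to $\eta$ or at least $q-o(1)$.

**Part (b).** Apply Theorem 4(a), and note that $\mathsf f$ is always a mode. If $\mathsf b$ is a mode, then $q\ge\sigma(\mathsf b)\ge\frac13$. If $\mathsf a$ is a mode, then $q\le\sigma(\mathsf b)\le\frac13$. This gives the limiting loads.

When $y(\mathsf f)=y(\mathsf a)=0$ and $y(\mathsf b)=y\in(0,\infty)$, every phase has $m(\mathsf f)=m(\mathsf a)$. The phases then correspond to the maximizers $p=m(\mathsf b)$ of $\phi(p)-y^cp^c$.

The ratio $\phi(p)/p^c$ tends to $0$ at $0$, is positive near $0$, and is negative at $1$. So it has an interior maximizer $p_*$, at which $\phi'(p_*)=c\phi(p_*)/p_*>0$. Since $\phi'(p)=\ln\frac{1-p}{2p}$, we get $p_*<\frac13$. At $y=y_*$, the phases are $0$ and the maximizers of the ratio. Theorem 2 therefore shows that $p_*$ is unique.

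Now let $q<p_*$, and take an element of $\mathcal E$. If $y(\mathsf b)=0$, every phase has $m(\mathsf b)\ge\frac13>q$ by Theorem 2, which contradicts (4). So $y(\mathsf b)>0$ and $y(\mathsf a)=0$, and by (4) the mean price is at least $q$. Some phase then has $p>0$, which requires $y:=y(\mathsf b)\le y_*$. By (4) again, the mean price equals $q$.

If $y<y_*$, then for $p<p_*$,
$$\phi(p)-y^cp^c\le(y_*^c-y^c)p^c<\phi(p_*)-y^cp_*^c.$$
All phases would then have $p\ge p_*>q$, a contradiction. So $y=y_*$, and the mean price determines the weights of the two phases. Thus $\mathcal E$ is a single point, and Theorem 1 gives the claim.

**Part (c), necessity.** Fix $\delta>0$, and let $\sigma_{ij}=\mu_i\{x_j=\mathsf b\}$. Lemma 3 gives three uniform bounds:

- $\sigma_{ij}\le\frac12+o(1)$ always.
- $\sigma_{ij}\le\frac13+o(1)$ if $t_j\le1-\delta$.
- $\sigma_{ij}\ge\frac13-o(1)$ if $t_j\ge\delta$.

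Averaging over $j$, and using that $\delta$ is arbitrary, we obtain
$$\bar t/3-o(1)\le p_i\le1/3+\bar t/6+o(1).$$
By (13), every NE satisfies $6q-2-o(1)\le\bar t\le3q+o(1)$.

**Part (c), sufficiency.** It suffices to approximate a load $\eta\bar t$ in the interior of the interval. The point $(\bar t,q)$ is then interior to the quadrilateral with vertices $(0,0)$, $(0,\frac13)$, $(1,\frac13)$ and $(1,\frac12)$. So there are $\alpha,\beta>0$ with $\alpha+\beta<1$, and $t_0\in(0,1)$, such that
$$\alpha+\beta t_0=\bar t,\qquad\alpha/2+\beta/3=q.$$

Take $N_1=\alpha N+o(N)$ *buyers* with $t_j=1$, and $N_2=\beta N+o(N)$ *mixers* with $t_j=t$. Let the others be *abstainers*, with $t_j=0$. All estimates below are uniform for $t$ in compact subsets of $(0,1)$.

Let $B_j=\operatorname{supp}\rho_j$ and $\ell_j=-\ln\rho_j$. On $B_j$, the function $\ell_j$ lies between two positive constants. Under the uniform law on $B_j$, let $d_j$ be the probability of $\mathsf b$, and let $\chi_j$ be the covariance of $\ell_j$ with the indicator of $\mathsf b$. Thus $d_j$ is $\frac12$, $\frac13$ or $0$ for a buyer, mixer or abstainer, respectively.

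Let $\mu$ be the law on $\prod_{j=1}^NB_j$ proportional to $\exp(-(\sum_j\ell_j(x_j))^c)$. Under both $\mu$ and $\mu_i$, the conditional law of a coordinate $x_j$ given the others is
$$k_j(x|L)\propto\exp\big(-(L+\ell_j(x))^c\big),$$
where $L=\Theta(N)$ is the sum of the terms $\ell$ over the other coordinates. Taylor expansion gives
$$k_j(\mathsf b|L)=d_j-cL^{c-1}\chi_j+O(N^{2c-2}),\qquad\partial_Lk_j(x|L)=O(N^{c-2}).\tag{14}$$

We first compute the expected number $T$ of purchases under $\mu$. The density of $\mu$ with respect to the uniform product law is at most $e^{O(N^c)}$. By Hoeffding's inequality, $L/N$ therefore converges in $\mu$-probability to its limiting mean $h(t)>0$ under the uniform law. By (14),
$$T=\frac{N_1}2+\frac{N_2}3+N^c\big(\psi(t)+o(1)\big),\tag{15}$$
where
$$\psi(t)=-c\,h(t)^{c-1}\big(\alpha\chi_{\rm buyer}+\beta\chi_{\rm mixer}(t)\big).$$
The function $\psi$ is real analytic on $(0,1)$. As $t\downarrow0$, we have $h(t)\sim\frac\beta3\ln\frac1t$ and $\chi_{\rm mixer}(t)\sim\frac29\ln\frac1t$, so $\psi(t)\to-\infty$. Hence $\psi$ is not constant on any interval.

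We next compare $\mu$ with $\mu_i$. Run their Gibbs samplers together. At each step, choose $j$ uniformly and resample it in both configurations using an optimal coupling, or only in the first configuration if $j=i$. A stationary law of this joint chain couples $\mu$ and $\mu_i$.

Let $e$ be the expected number of disagreements among the coordinates $j\ne i$ under this law. By stationarity and (14), each of these coordinates disagrees with probability $O(N^{c-2})(1+e)$. Summing gives $e\le O(N^{c-1})(1+e)$, so $e=o(1)$. Since $\mu\{x_i=\mathsf b\}=d_i+o(1)$, it follows that
$$np_i=T-d_i+o(1).\tag{16}$$

Finally, choose $t_1,t_2$ arbitrarily close to $t_0$, and a number $\psi_0$, with $\psi(t_1)<\psi_0<\psi(t_2)$. Take $N_1=\lfloor\alpha N\rfloor$, and choose $N_2$ so that
$$N_1/2+N_2/3=qn-\psi_0N^c+O(1).$$
Then $N_2=\beta N+O(N^c)$, as required. By (15) and (16), for large $N$ the mixers' common perceived price is below $q$ at $t_1$ and above $q$ at $t_2$. By continuity, it equals $q$ at some $t$ between them.

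At this $t$, (16) gives $np_i=nq-\frac16+o(1)$ for buyers and $np_i=nq+\frac13+o(1)$ for abstainers. So (13) holds for every prosumer, and the profile is an exact NE. Its load is $\eta(\alpha+\beta t)+o(1)$, which can be made arbitrarily close to $\eta\bar t$. ∎
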